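# How many intersections does multi-group learning need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-group learner must compete with the best hypothesis on each of many overlapping groups. We determine how well this can be done from a table of risks on the intersections of at most $k$ groups. If groups have mass at least $\gamma$, the minimax excess risk is $\Theta(1/(1+k^2\gamma))$, however many groups and hypotheses there are, and a deterministic decision list attains it. We also determine the effect of bounded overlap, and show that such tables are polynomially optimal among all statistics chosen in advance.

## 1 Introduction

Evidence about a model's performance often arrives as a table. A hospital may report the error rates of several candidate models on older patients, on diabetic patients, and on patients who are both, while keeping the individual records to itself. The report grows exponentially with the number of conditions being combined, so it has to stop at some small number. How far must it go before its reader can assemble a predictor that serves every group well?

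Multi-group learning (Rothblum and Yona, 2021) makes the goal precise. Given groups $\mathcal G$ and hypotheses $\mathcal H$, one predictor should be nearly as accurate on each group as the best hypothesis for that group. Tosh and Hsu (2022) showed that a decision list of group–hypothesis pairs always suffices. Their algorithm, Prepend, returns to the data each time it adds a rule. They also considered ranking the pairs directly with an *order-1 evaluation function*, which sees only the mass of the group and the risk of the hypothesis on it. This fails, because two distributions can agree on all of these numbers and require different lists.

Their example is resolved by inspecting a single intersection of two groups. Pairwise intersections might therefore be enough in general. On the other hand, even estimating the mass of a union of $m$ groups requires intersections of order $\sqrt m$ (Linial and Nisan, 1990), so the necessary order might grow with $|\mathcal G|$. We show that neither guess is right.

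### 1.1 Summary of results

The *order-$k$ table* records the mass of every intersection of at most $k$ groups and the risk of every hypothesis on it. Write $P(g)$ for the mass of a group, and $\mathcal E(f\mid g)$ for the excess conditional risk of $f$ on $g$ over the best hypothesis. The *overlap* $\Delta\le\infty$ is the largest number of groups containing a single input. Throughout, $c$ and $C$ denote positive absolute constants whose values may change between statements.

Our first result is an algorithm that reads only the table.

**Theorem 4 (Informal).** *For any $\mathcal G$, $\mathcal H$, bounded loss and $k<\Delta$, the order-$k$ table suffices to construct a decision list $f$ with*
$$\mathcal E(f\mid g)\ \le\ \frac{C\,e^{-ck^2/\Delta}}{1+k^2P(g)}\qquad\text{for all } g\in\mathcal G .$$

Our second result shows that only the constants can be improved, even if the learner is free to output something other than a list.

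**Theorem 6 (Informal).** *For every $k<\Delta$ and $\gamma\le 1/2$, there are two binary classification problems with overlap at most $\Delta$, group masses at least $\gamma$, and the same order-$k$ table. Every randomized predictor $f$ has, for some group $g$ in one of them,*
$$\mathcal E(f\mid g)\ \ge\ \frac{c\,e^{-Ck^2/\Delta}}{1+k^2\gamma}.$$

Thus excess risk $\epsilon$ takes order $\Theta(1/\sqrt{\epsilon\gamma})$ when the overlap is unrestricted. It takes order $\Theta(\min\{\Delta,\sqrt{\Delta\log(1/\epsilon)}\})$ when the masses are unrestricted. We also show that a ranking rule must look beyond the group it is scoring: knowing the entire distribution inside that group is not enough (Proposition 8).

Finally, replacing intersections by other statistics does not help much.

**Theorem 9 (Informal).** *With $m\ge\epsilon^{-2}$ groups of constant mass and at most $m$ hypotheses, the non-adaptive statistical query complexity of multi-group learning is $m^{\Theta(1/\sqrt\epsilon)}$. So is its sample complexity under non-interactive local differential privacy.*

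With interaction, both quantities are polynomial in $m$ and $1/\epsilon$.

### 1.2 Related work

**Multi-group learning.** Blum and Lykouris (2020) treated the online problem, and Globus-Harris et al. (2022) discovered the Prepend update independently of Tosh and Hsu. Later work improves the sample complexity of Prepend (Zhang et al., 2026), sharpens the group-realizable rates (Bergam et al., 2026), and obtains sample-optimal oracle-efficient learners, including under bounded overlap (Okoroafor, 2026). These learners all have access to individual examples. To our knowledge, the order-1 counterexample of Tosh and Hsu is the only earlier result about the order of the statistics required.

**Approximate inclusion–exclusion.** Linial and Nisan (1990) and Kahn et al. (1996) determined how well low-order intersections predict the mass of a union. Sherstov (2009) extended this to symmetric functions. We use two standard objects from this area, with proofs included. One is a small-error polynomial for OR (Kahn et al., 1996; Buhrman et al., 1999). The other is a dual polynomial in the style of Špalek (2008). Bounding an indicator from above by a nonnegative polynomial is the idea behind Selberg's sieve.

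**Polynomials for decision lists.** Klivans and Servedio (2006) and Thaler et al. (2012) constructed low-degree polynomials for decision lists. Inserting the uniform approximations of the latter into Prepend gives the order $1/\sqrt{\epsilon\gamma}$ up to logarithmic factors. Our sharp bound uses an approximation whose error depends on the position of the deciding rule, together with a potential that pays for that error. Lower bounds for approximating lists do not directly apply to our problem, since the learner need not estimate any risk or output a list.

**Learning without interaction.** Kasiviswanathan et al. (2011) related non-interactive local privacy to the non-adaptive form of the statistical query model of Kearns (1998). Daniely and Feldman (2019) and Dagan and Feldman (2020) proved exponential lower bounds in these models for PAC learning decision lists and large-margin halfspaces. Like Dagan and Feldman, we start from two distributions with matching moments. We hide them among many coordinates using the pattern matrix construction of Sherstov (2011).

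### 1.3 Paper outline

Section 2 defines the model. Section 3 gives the algorithm, and Section 4 gives the lower bounds. Section 5 treats arbitrary statistics chosen in advance. Proofs are deferred to the appendix.

## 2 Setting and notation

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, and let $\ell$ be a loss with values in $[0,1]$. For a predictor $f$, put $\ell_f(x,y)=\ell(f(x),y)$, averaged over the randomness of $f$ if it has any. We identify a group $g\subseteq\mathcal X$ with its indicator and write
$$P(g)=\mathbb E[g],\qquad L(f\mid g)=\frac{\mathbb E[g\,\ell_f]}{P(g)},\qquad \mathcal E(f\mid g)=L(f\mid g)-\inf_{h\in\mathcal H}L(h\mid g).$$
The classes $\mathcal G$ and $\mathcal H$ may be infinite. We assume that every group has mass at least some $\gamma>0$. The overlap is $\Delta=\sup_x|\{g\in\mathcal G:x\in g\}|$, and $k^2/\infty$ is read as $0$.

A decision list $f$ is a sequence of rules $(g_1,h_1),\dots,(g_t,h_t)\in\mathcal G\times\mathcal H$ with distinct groups, followed by a default rule $(g_{t+1},h_{t+1})=(\mathcal X,h_0)$. Its length is $t$. We number the rules from the front. Rule $j$ *fires* at $x$ if $x\in g_j$. The first rule that fires has index $j(x)$, and $f(x)=h_{j(x)}(x)$.

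### 2.1 Learners of order $k$

For a finite set $S\subseteq\mathcal G$, let $g_S=\prod_{g\in S}g$. For $k\ge1$, the order-$k$ table of $\mathcal D$ consists of
$$\mathbb E[g_S]\quad\text{and}\quad\mathbb E[g_S\,\ell_h]\qquad\text{for all }|S|\le k,\ h\in\mathcal H .$$
By linearity, it determines $\mathbb E[Q\,\ell_h]$ for every polynomial $Q$ of degree at most $k$ in the group indicators. In particular, allowing complemented groups in the intersections would add no information.

An *order-$k$ learner* knows $\mathcal G$, $\mathcal H$ and $\ell$, and maps the table to a predictor.

## 3 A low-order multi-group learning algorithm

Prepend looks for a group on which some hypothesis beats the current list, and puts that pair at the front. An order-$k$ learner cannot perform this test, because the loss of a long list has high degree in the group indicators. We replace the loss by a low-degree upper bound.

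Fix integers $r\ge1$ and $M\ge b\ge2$, and put $\eta=4^{-b}$.

**Lemma 1.** *There are polynomials $A$ and $B$ with $A(0)=B(0)=1$ such that:*

- *$\deg A\le7\sqrt{Mb}$, $A\ge0$ on $[0,M]$, and $\sum_{\nu=1}^MA(\nu)\le\eta$;*
- *$\deg B\le4r-2$, and $0\le B(\xi)\le\min\{1,(4r^2\xi)^{-2}\}$ for $\xi\in(0,1]$.*

Call a group *heavy* if its mass is at least $1/r^2$, and *light* otherwise. If $g_j$ is heavy, let the *rank* $d_j$ be the number of heavy groups among $g_1,\dots,g_j$. If $g_j$ is light, let $d_j=\infty$. Define
$$w_j=\begin{cases}\dfrac1{2r\sqrt{d_j}}&\text{if }d_j\le r^2,\\[2mm] 0&\text{otherwise,}\end{cases}\qquad N_j=\sum_{i<j}g_i,\qquad W_j=\sum_{i<j}w_ig_i .$$
The finite ranks are distinct, so $\sum_jw_j\le1$. The surrogate loss and its error allowance are
$$U_f=\sum_{j=1}^{t+1}g_j\,A(N_j)\,B(W_j)\,\ell_{h_j},\qquad u_f(x)=\eta\min\Bigl\{1,\frac{d_{j(x)}}{r^2}\Bigr\}.$$
The first rule that fires has coefficient one in $U_f$. The two polynomials suppress the later rules.

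**Lemma 2.** *If no input lies in more than $M$ of the groups $g_1,\dots,g_t$, then*
$$\ell_f\ \le\ U_f\ \le\ \ell_f+u_f .$$
*For every $g\in\mathcal G$, the order-$k$ table determines $\mathbb E[g\,U_f]$ provided that $k\ge7\sqrt{Mb}+4r$.*

The algorithm uses the threshold $\lambda(g)=\eta\min\{P(g),1/r^2\}$.

> **Algorithm 1: Sieved Prepend**
>
> **Input:** the order-$k$ table and parameters $r,M,b$.
>
> 1. Let $f$ consist of a default rule with an arbitrary $h_0\in\mathcal H$.
> 2. While some $(g,h)\in\mathcal G\times\mathcal H$ satisfies $\mathbb E[g\,(U_f-\ell_h)]>2\lambda(g)$, delete any non-default rule with group $g$ and put $(g,h)$ at the front of $f$.
> 3. Return $f$.

An update can now increase the risk, since the surrogate may report a violation that does not exist. In that case, however, the allowance $u_f$ must be large on $g$. Moving $g$ to the front reduces the allowance there and changes it very little elsewhere. This suggests the potential
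$$\Phi(f)=\mathbb E[\ell_f+u_f].$$

**Lemma 3.** *Suppose that no input lies in more than $M$ of the groups $g_1,\dots,g_t$ of the current list. An update with $(g,h)$ decreases $\Phi$ by more than $\lambda(g)$. If no update with group $g$ is available, then*
$$\mathcal E(f\mid g)\le\frac{2\eta}{\max\{1,r^2P(g)\}} .$$

### 3.1 Excess risk and sample complexity

We can take $M$ to bound either the length of the list or the overlap. The two choices give the following guarantee.

**Theorem 4.** *In each of the following cases, an order-$k$ learner returns a decision list $f$ satisfying the stated bound for all $g\in\mathcal G$ simultaneously.*

*(a) If $k\ge44$ and $r=\lfloor k/44\rfloor$, then $\mathcal E(f\mid g)\le1/(r^2P(g))$, and $f$ has length at most $16r^2$.*

*(b) If $k<\Delta$, then*
$$\mathcal E(f\mid g)\le\frac{C\,e^{-ck^2/\Delta}}{1+k^2P(g)} .$$

*(c) If $k\ge\Delta$, then $\mathcal E(f\mid g)\le\epsilon$ for any prescribed $\epsilon>0$. When $\mathcal G$ and $\mathcal H$ are finite, one may take $\epsilon=0$.*

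The list in part (a) is short, so the table can be computed from a sample.

**Corollary 5.** *Let $\mathcal G$ and $\mathcal H$ be finite, and let $\epsilon,\delta\in(0,1)$. The table of order $O(1/\sqrt{\epsilon\gamma})$ computed from*
$$n\ \ge\ \frac{C}{\epsilon^3\gamma^2}\log\frac{2|\mathcal G||\mathcal H|}{\delta}$$
*i.i.d. examples yields a list that, with probability at least $1-\delta$, has $\mathcal E(f\mid g)\le\epsilon$ for all $g\in\mathcal G$.*

This matches the sample size that Tosh and Hsu prove for Prepend with full access to the data. Other learners with full access need fewer examples.

## 4 Lower bounds

### 4.1 Tables of order $k$

**Theorem 6.** *Let $1\le k<\Delta\le\infty$ and $\gamma\in(0,1/2]$. Consider binary classification under zero-one loss, where $\mathcal H$ consists of the two constant classifiers. There are $\min\{\Delta,(k+1)^2\}$ groups and two distributions $\mathcal D_1,\mathcal D_2$ with the following properties.*

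- *The distributions have the same input marginal and the same order-$k$ table, and every group has mass at least $\gamma$.*
- *For every randomized predictor $f$, there are $i\in\{1,2\}$ and $g\in\mathcal G$ with*
$$\mathcal E_{\mathcal D_i}(f\mid g)\ \ge\ \frac{c\,e^{-Ck^2/\Delta}}{1+k^2\gamma}.$$

The proof divides the groups into two halves. Under $\mathcal D_1$, we compare $f$ with the constant $+1$ on the first half. Under $\mathcal D_2$, we compare it with $-1$ on the second half. The labels are chosen so that, at every input, a gain in one comparison is cancelled exactly by a loss in the other. The total is then independent of $f$, and a dual polynomial for OR makes it positive.

In the smallest case, the construction gives excess risk $1/8$ against all randomized predictors, with two groups and two labels. The example of Tosh and Hsu gives the same constant against decision lists, with three labels.

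Solving the bounds of Theorems 4 and 6 for $k$ gives the order required.

**Corollary 7.** *Let $\epsilon>0$ be smaller than a suitable absolute constant. The least order that guarantees $\mathcal E(f\mid g)\le\epsilon$ for all groups is:*

- *$\Theta(1/\sqrt{\epsilon\gamma})$ over problems with group masses at least $\gamma\le1/2$;*
- *$\Theta(\min\{\Delta,\sqrt{\Delta\log(1/\epsilon)}\})$ over problems with overlap at most $\Delta$.*

### 4.2 Local evaluation functions

Algorithm 1 lets the position of a rule depend on the whole table. A more conservative extension of order-1 evaluation functions would let the score of $(g,h)$ depend only on intersections that involve $g$. No order is sufficient for this approach.

Call an evaluation function *local* if its score for $(g,h)$ is determined by $g$, $h$ and the unnormalized restriction of $\mathcal D$ to $g\times\mathcal Y$. It induces a list by sorting the pairs by score, with ties broken in an order fixed in advance, and keeping the first pair of each group.

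**Proposition 8.** *There is a classification problem with five groups, five hypotheses and a fixed input marginal on which every local evaluation function fails. For some labeling of the inputs, its list has $\mathcal E(f\mid g)\ge1/6$ on some group $g$.*

## 5 Arbitrary statistics chosen in advance

A *non-adaptive statistical query* learner chooses $N$ functions $q:\mathcal X\times\mathcal Y\to[-1,1]$. It then receives their expectations, each with an adversarial error of at most $\tau$. We measure its cost by $N/\tau^2$.

A *non-interactive locally private* learner assigns a randomizer to each of $n$ users in advance, possibly using public coins. Each user applies the randomizer to an independent example and sends the result. We fix the privacy parameter at one, so changing the example changes the probability of any set of messages by at most a factor of $e$.

In both models, the learner must achieve $\mathcal E(f\mid g)\le\epsilon$ for all groups with probability at least $2/3$.

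**Theorem 9.**

*(a) Let $\mathcal G$ and $\mathcal H$ be finite, $\epsilon\in(0,1)$, and $k=44\lceil1/\sqrt{\epsilon\gamma}\rceil$. Then $N=|\mathcal H||\mathcal G|^k$ non-adaptive queries of tolerance $2^{-O(k)}$ suffice. So do $2^{O(k)}N\log(2N)$ users in the private model.*

*(b) Let $\epsilon$ be smaller than a suitable absolute constant, and let $m\ge\epsilon^{-2}$. There is a binary classification problem with two hypotheses and at most $m$ groups that requires*
$$N/\tau^2\ge m^{c/\sqrt\epsilon}\qquad\text{and}\qquad n\ge m^{c/\sqrt\epsilon}$$
*in the respective models, even when every group has mass at least $1/4$.*

By contrast, on the problems in part (b), Prepend needs only $O(m/\epsilon)$ adaptive queries of tolerance $\Omega(\epsilon)$.

## 6 Discussion and open problems

The order needed for multi-group learning is governed by the accuracy, the masses of the groups and their overlap. Several questions remain.

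**A few rounds.** Theorem 9 covers one round of queries, while Prepend uses $O(1/(\epsilon\gamma))$ rounds. We do not know the optimal trade-off between these extremes.

**Structured groups.** Our lower bound uses groups that realize every membership pattern. Which geometric restrictions on $\mathcal G$ allow a smaller order?

**Order and sample size together.** Can a table of optimal order be combined with a sample size proportional to $1/(\epsilon^2\gamma)$, as attained by the sleeping-experts learner of Tosh and Hsu?

## A Missing proofs from Section 3

### A.1 Proof of Lemma 1

For an integer $\rho\ge2$, let $T_\rho$ be the Chebyshev polynomial of degree $\rho$. The Fejér polynomial
$$F_\rho(\xi)=\frac{1-T_\rho(1-2\xi)}{2\rho^2\xi}$$
has degree $\rho-1$ and satisfies $F_\rho(\sin^2\theta)=\bigl(\sin(\rho\theta)/(\rho\sin\theta)\bigr)^2$. Hence $F_\rho(0)=1$, $F_\rho(\sin^2(\pi/\rho))=0$, and
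$$0\le F_\rho(\xi)\le\min\{1,1/(\rho^2\xi)\}\qquad\text{for }\xi\in(0,1].\tag{1}$$
Taking $B=F_{2r}^2$ proves the claims about $B$.

For $j=1,\dots,b$, set $\rho_j=\lceil\pi\sqrt{M/j}\rceil$ and $\xi_j=\sin^2(\pi/\rho_j)$. The inequalities $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$ give
$$4/\rho_j^2\ \le\ \xi_j\ \le\ j/M .$$
Define
$$A(\nu)=\prod_{j=1}^bF_{\rho_j}(\xi_j\nu/j).$$
Then $A(0)=1$, and $\deg A\le\sum_j\pi\sqrt{M/j}\le2\pi\sqrt{Mb}$. For $\nu\in[0,M]$, every argument lies in $[0,1]$, so $A(\nu)\ge0$.

The $j$th factor vanishes at $\nu=j$. By (1), it is at most $j/(4\nu)$ on $(0,M]$. Since $b!\le b^{b-1}$,
$$\sum_{\nu=1}^MA(\nu)\le\frac{b!}{4^b}\sum_{\nu>b}\nu^{-b}\le\frac{b!}{4^b}\cdot\frac{b^{1-b}}{b-1}\le4^{-b}.\qquad\square$$

### A.2 Proof of Lemma 2

Fix $(x,y)$, and let $j_0<j_1<\dots<j_p$ be the rules that fire, including the default. Then $p\le M$, $N_{j_\nu}=\nu$, and $W_{j_0}=0$. Therefore
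$$U_f-\ell_f=\sum_{\nu=1}^pA(\nu)\,B(W_{j_\nu})\,\ell_{h_{j_\nu}}\ \ge\ 0 .$$

Let $d=d_{j_0}$. If $d\le r^2$, then $1/(2r\sqrt d)\le W_{j_\nu}\le1$ for every $\nu\ge1$, and Lemma 1 gives $B(W_{j_\nu})\le d/(4r^2)$. If $d>r^2$, we use $B\le1$. In both cases, the sum is at most $\eta\min\{1,d/r^2\}=u_f(x)$.

For the last claim, the polynomial $g\,g_j\,A(N_j)B(W_j)$ has degree at most $2+7\sqrt{Mb}+(4r-2)$ in the group indicators. Its coefficients depend only on the list and the masses of its groups. $\square$

### A.3 Proof of Lemma 3

Let $f'$ be the list after an update with $(g,h)$. Outside $g$, the deciding rule is unchanged. There are two cases.

- If $g$ is heavy, the rank of that rule increases by at most one. So $u_{f'}\le u_f+\eta/r^2$ outside $g$, while $u_{f'}=\eta/r^2$ on $g$.
- If $g$ is light, then $u_{f'}=u_f$ outside $g$, while $u_{f'}=\eta$ on $g$.

In either case,
$$\Phi(f')\le\mathbb E[(1-g)(\ell_f+u_f)]+\mathbb E[g\,\ell_h]+\lambda(g).$$
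The upper bound in Lemma 2 now gives
$$\Phi(f)-\Phi(f')\ \ge\ \mathbb E[g(\ell_f+u_f-\ell_h)]-\lambda(g)\ \ge\ \mathbb E[g(U_f-\ell_h)]-\lambda(g)\ >\ \lambda(g).$$

If no update with group $g$ is available, the lower bound in Lemma 2 gives $\mathbb E[g(\ell_f-\ell_h)]\le2\lambda(g)$ for every $h$. Dividing by $P(g)$ finishes the proof. $\square$

### A.4 Proof of Theorem 4

**(a)** Run Algorithm 1 on the heavy groups only, with $b=2$ and $M=16r^2$. The order required is at most $(7\sqrt{32}+4)r\le44r\le k$.

Every heavy group has $\lambda(g)=1/M$, and initially $\Phi\le1+1/M$. Before each of the first $M+1$ updates, the list has length at most $M$, so Lemma 3 applies. Performing $M+1$ updates would therefore make $\Phi$ negative. Hence the algorithm stops after at most $M$ updates.

Lemma 3 gives $\mathcal E(f\mid g)\le1/(8r^2P(g))$ for heavy groups. For light groups, $\mathcal E(f\mid g)\le1<1/(r^2P(g))$.

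**(b)** Suppose first that $k^2<392\Delta$, which includes the case $\Delta=\infty$. The exponential factor is then bounded below by a constant. The claim follows from part (a) and the bound $\mathcal E\le1$, which alone suffices when $k<44$.

Otherwise $k^2\ge392\Delta>392k$, so $k>392$. Run Algorithm 1 on all groups with
$$M=\Delta,\qquad b=\Bigl\lfloor\frac{k^2}{196\Delta}\Bigr\rfloor,\qquad r=\Bigl\lfloor\frac k8\Bigr\rfloor .$$
We have $2\le b\le M$ and $7\sqrt{Mb}+4r\le k$. The groups in the list are distinct, so Lemma 3 always applies. Each update lowers $\Phi$ by at least $\eta\min\{\gamma,1/r^2\}$, and so the algorithm stops. Since $r\ge k/16$, its output satisfies
$$\mathcal E(f\mid g)\le\frac{8\cdot4^{-k^2/(196\Delta)}}{\max\{1,k^2P(g)/256\}} .$$

**(c)** Expand
$$g\,\ell_f=\sum_jg\,g_j\prod_{i<j}(1-g_i)\,\ell_{h_j}.$$
Every monomial involving more than $\Delta$ distinct groups vanishes, so the table determines $L(f\mid g)$ exactly. We can therefore prepend $(g,h)$ whenever $L(f\mid g)-L(h\mid g)>\epsilon$. Each update lowers $\mathbb E[\ell_f]$ by more than $\epsilon\gamma$, which proves termination for $\epsilon>0$. Finite classes have only finitely many lists, so in that case the process also terminates for $\epsilon=0$. $\square$

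### A.5 Proof of Corollary 5

By a Chernoff bound, every group contains at least $\gamma n/2$ examples, except with probability $\delta/2$. On this event, apply Theorem 4(a) to the empirical distribution with $r=\lceil2/\sqrt{\epsilon\gamma}\rceil$ and $k=44r$. The resulting list has empirical excess risk at most $\epsilon/2$ on every group.

There are at most $(2|\mathcal G||\mathcal H|)^{17r^2}$ lists of length at most $16r^2$, and they include the members of $\mathcal H$. For each group, condition on which examples belong to it and apply Hoeffding's inequality to each list. By a union bound, except with probability $\delta/2$, the empirical conditional risks on all groups with at least $\gamma n/2$ examples are accurate to within
$$O\left(\sqrt{\frac{r^2\log(2|\mathcal G||\mathcal H|/\delta)}{\gamma n}}\right).$$
For the stated $n$, this is at most $\epsilon/4$. $\square$

## B Missing proofs from Section 4

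### B.1 Dual polynomials

Call $\omega:\{0,\dots,m\}\to\mathbb R$ a *$k$-witness* if $\omega(0)=1$ and $\sum_t\omega(t)Q(t)=0$ for every polynomial $Q$ of degree at most $k$. The second condition says that the generating polynomial $\Omega(z)=\sum_t\omega(t)z^t$ is divisible by $(1-z)^{k+1}$.

Put $\|\Omega\|=\sum_t(1+t)|\omega(t)|$. This norm is submultiplicative, because $1+t+t'\le(1+t)(1+t')$.

**Lemma 10.** *There is an absolute constant $K\ge3$ such that, for every integer $p\ge1$, some polynomial $\Omega_p$ of degree at most $p^2$ is divisible by $(1-z)^p$ and satisfies $\Omega_p(0)=1$ and $\|\Omega_p\|\le K$.*

*Proof.* Take $\Omega_1=1-z$. For $p\ge2$, let $V=\{2,3\}\cup\{1,4,\dots,p^2\}$. Set $\omega(0)=1$ and
$$\omega(v)=-\prod_{u\in V\setminus\{v\}}\frac u{u-v}\qquad\text{for }v\in V,$$
with $\omega=0$ elsewhere. Lagrange interpolation on $V$, evaluated at zero, shows that $\omega$ is a $(p+1)$-witness. This gives the required divisibility.

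For $1\le j\le p$,
$$\prod_{\substack{1\le i\le p\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2\,(p!)^2}{(p-j)!\,(p+j)!}\le2 .$$
Including the factors for the nodes $2$ and $3$ gives $|\omega(j^2)|\le12/|(j^2-2)(j^2-3)|$. Both $|\omega(2)|$ and $|\omega(3)|$ are at most $K_0=3\prod_{j\ge2}j^2/(j^2-3)<\infty$. Therefore
$$\|\Omega_p\|\le1+7K_0+\sum_{j\ge1}\frac{12(1+j^2)}{|(j^2-2)(j^2-3)|},$$
and the right side is a finite constant. $\square$

### B.2 From a witness to two distributions

Let $\mathcal X=\{0,1\}^m$, $\mathcal Y=\{-1,+1\}$, and $g_j=\{x:x_j=1\}$. Write $|x|$ for the Hamming weight.

**Lemma 11.** *Let $\omega$ be a $k$-witness on $\{0,\dots,m\}$, where $k\ge1$ and $m\ge2$. Put*
$$Z=\sum_t|\omega(t)|,\qquad Z_1=\sum_tt\,|\omega(t)|,\qquad\kappa=\frac{\lfloor m/2\rfloor\lceil m/2\rceil}{m(m-1)}\ge\frac14 .$$
*There are distributions $\mathcal D_1,\mathcal D_2$ with a common input marginal such that:*

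*(a) $\mathcal D_1(x,y)-\mathcal D_2(x,y)=y\chi(x)/2$, where $\sum_x|\chi(x)|=1$ and $\sum_x\chi(x)Q(x)=0$ for every polynomial $Q$ of degree at most $k$.*

*(b) Every group has mass $Z_1/(mZ)$.*

*(c) For every randomized predictor $f$, there are $i$, $j$ and a constant classifier $h$ with $\mathbb E_{\mathcal D_i}[g_j(\ell_f-\ell_h)]\ge\kappa/(mZ)$.*

*Proof.* Define
$$\chi(x)=\frac{\omega(|x|)}{Z\binom m{|x|}} .$$
Then $\sum_x|\chi(x)|=1$. The average of a monomial of degree at most $k$ over inputs of weight $t$ is a polynomial in $t$ of degree at most $k$. This proves the orthogonality in (a).

Partition the coordinates into sets $I_1,I_2$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, and put $a_i(x)=\sum_{j\in I_i}x_j$. Let $\theta(x)=a_1(x)/|x|$ for $x\ne0$, and let $\theta(0)=1/2$. Define
$$\varphi_1=(1-\theta)\chi,\qquad\varphi_2=-\theta\chi,\qquad\mathcal D_i(x,y)=\frac{|\chi(x)|+y\varphi_i(x)}2 .$$
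Since $|\varphi_i|\le|\chi|$, these are distributions with input marginal $|\chi|$. Part (a) follows from $\varphi_1-\varphi_2=\chi$. The expected weight is $Z_1/Z$, so symmetry gives (b).

The construction ensures that
$$a_1\varphi_1=-a_2\varphi_2=\frac{a_1a_2}{|x|}\,\chi,\tag{2}$$
where the last expression is read as zero at $x=0$. Let $\bar f(x)\in[-1,1]$ be the expected prediction of $f$. For the constant classifier $\sigma\in\{-1,+1\}$,
$$\mathbb E_{\mathcal D_i}[g_j(\ell_f-\ell_\sigma)]=\frac12\sum_xx_j\,\varphi_i(x)\,(\sigma-\bar f(x)).$$
Sum this over $j\in I_1$ with $(i,\sigma)=(1,+1)$, and over $j\in I_2$ with $(i,\sigma)=(2,-1)$. By (2), the total is
$$\frac12\sum_x\Bigl(a_1\varphi_1(1-\bar f)-a_2\varphi_2(1+\bar f)\Bigr)=\sum_{x\ne0}\frac{a_1a_2}{|x|}\,\chi .$$
The average of $a_1a_2$ over inputs of weight $t$ is $\kappa\,t(t-1)$. So the total equals
$$\frac\kappa Z\sum_{t\ge1}\omega(t)(t-1)=\frac\kappa Z .$$
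The last step uses $\sum_{t\ge0}\omega(t)(t-1)=0$ and $\omega(0)=1$. One of the $m$ summands is therefore at least $\kappa/(mZ)$. $\square$

For $m=2$ and $\omega=(1,-2,1)$, parts (b) and (c) give conditional excess risk $\kappa/Z_1=1/8$, as claimed in Section 4.1.

### B.3 Proof of Theorem 6

Put $k'=k+1$ and $m=\min\{\Delta,k'^2\}$, so that $k'\le m\le k'^2$. Let
$$p=\max\{1,\lfloor m/(2k')\rfloor\},\qquad b=\lceil k'/p\rceil .$$
Then $bp\ge k'$. We also have $bp^2\le m$. Indeed, if $p=1$ then $b=k'\le m$. Otherwise $bp\le k'+p\le2k'$ and $p\le m/(2k')$.

It follows that $\Omega_p^b$ is the generating polynomial of a $k$-witness on $\{0,\dots,m\}$, with $Z,Z_1\le K^b$. Since $p\ge m/(4k')$,
$$b\le1+\frac{4k'^2}m\le5+\frac{16k^2}\Delta .$$

Take the two distributions of Lemma 11 and modify both in the same way. With probability $\gamma$, replace the example by the all-ones input with a uniformly random label. Every group now has mass at least $\gamma$.

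The input marginals still agree. The loss of a constant classifier does not depend on $x$, so Lemma 11(a) shows that the order-$k$ tables agree as well.

On the added component, all predictors have risk $1/2$. Parts (b) and (c) of Lemma 11 therefore give, for every $f$, some $i$ and $j$ with
$$\mathcal E_{\mathcal D_i}(f\mid g_j)\ \ge\ \frac{(1-\gamma)\kappa/(mZ)}{(1-\gamma)Z_1/(mZ)+\gamma}\ \ge\ \frac{\kappa}{Z_1+2\gamma mZ}\ \ge\ \frac{K^{-5-16k^2/\Delta}}{4(1+8k^2\gamma)} .$$
Here we used $\gamma\le1/2$ and $m\le4k^2$. $\square$

### B.4 Proof of Corollary 7

Theorem 4 gives both upper bounds.

For the first lower bound, apply Theorem 6 with $\Delta=\infty$. It forces $k^2\gamma\ge c/\epsilon-1$, which is at least $c/(2\epsilon)$ for small $\epsilon$. For the second, suppose that $k<\Delta$ and apply Theorem 6 with $\gamma=1/(2k^2)$. It forces $Ck^2/\Delta\ge\log(c/(2\epsilon))$. $\square$

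### B.5 Proof of Proposition 8

For each $i\in\{1,\dots,5\}$, create an input $x_i$ of mass $2/20$. For each unordered pair $\{i,j\}$ of distinct indices, create an input $x_{ij}$ of mass $1/20$. Let
$$g_i=\{x_i\}\cup\{x_{ij}:j\ne i\},$$
which has mass $6/20$. The labels are $\{0,\dots,5\}$, the loss is zero-one, and the hypotheses are the constants $h_i\equiv i$ for $1\le i\le5$. No list ever predicts $0$. The label of $x_i$ is always $i$.

A *view at $i$* is a labeling of $g_i$ in which, for some enumeration $a,b,c,d$ of the other indices:

- $x_{ia}$ and $x_{ib}$ have label $i$;
- $x_{ic}$ has label $c$;
- $x_{id}$ has label $0$.

In any view, $h_i$ is correct on mass $4/20$ of $g_i$. It suffices to find a labeling that extends a view at some $i$ and on which the list is correct on mass at most $3/20$ of $g_i$.

By locality, a view at $i$ determines the scores of all pairs with group $g_i$. Call the first of these pairs its *leader*. Suppose that some view at $i$ has a leader other than $(g_i,h_i)$. Under any extension of this view, the list errs at $x_i$ and $x_{id}$, and we are done.

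Otherwise, among the finitely many views at all five indices, choose one whose leader comes last according to score and the tie-breaking order. Let its indices be $i,a,b,c,d$ as above. Extend it by giving label $a$ to $x_{ac}$ and $x_{ad}$, label $b$ to $x_{bc}$ and $x_{bd}$, and label $0$ to $x_{ab}$ and $x_{cd}$.

The resulting labelings of $g_a$ and $g_b$ are also views. By our choice, $(g_a,h_a)$ and $(g_b,h_b)$ both precede $(g_i,h_i)$. The list therefore errs at $x_{ia}$, $x_{ib}$ and $x_{id}$, which leaves mass $3/20$. $\square$

## C Missing proofs from Section 5

### C.1 Proof of Theorem 9(a)

Use the parameters from the proof of Theorem 4(a), with $r=\lceil1/\sqrt{\epsilon\gamma}\rceil$. Every group is heavy, so the algorithm does not need to know the masses. Query $\mathbb E[g_S\ell_h]$ for all $h$ and all nonempty $S$ of size at most $k$. There are at most $|\mathcal H||\mathcal G|^k$ such queries.

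We first bound the effect of the errors. Write $|Q|_1$ for the sum of the absolute values of the coefficients of a polynomial $Q$. The Chebyshev recurrence gives
$$|T_{\rho+1}(1-2\xi)|_1\le6\,|T_\rho(1-2\xi)|_1+|T_{\rho-1}(1-2\xi)|_1 .$$
By induction, $|T_\rho(1-2\xi)|_1\le7^\rho$. Hence $|F_\rho|_1\le7^{\rho-1}$ for $\rho\ge2$.

Suppose the list has length at most $M$. Each factor of $A(N_j)B(W_j)$ is then some $F_\rho$ applied to a linear form whose coefficients are nonnegative and sum to at most one. As a polynomial in the group indicators, the product therefore satisfies $|A(N_j)B(W_j)|_1\le7^k$.

Consequently, $\mathbb E[g(U_f-\ell_h)]$ is a linear combination of queried values whose absolute coefficients sum to at most $(M+2)7^k$. With
$$\tau=\frac1{M(M+2)7^k}=2^{-O(k)},$$
we can estimate it to within $1/M$ for every such list and every pair $(g,h)$.

Update whenever an estimate exceeds $3/M$. The true value then exceeds $2/M=2\lambda(g)$, so this is a valid update of Algorithm 1. As before, there are at most $M$ updates. At termination, every true value is at most $4/M$, and so
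$$\mathcal E(f\mid g)\le\frac4{M\gamma}\le\epsilon .$$

In the private model, assign $O(\tau^{-2}\log(2N))$ users to each query. Each user rounds the query value to a bit without bias and reports that bit by randomized response. By Hoeffding's inequality, all the debiased averages are accurate to within $\tau$ with probability at least $2/3$. $\square$

### C.2 Proof of Theorem 9(b)

**Construction.** Let $p$ be the largest integer with $8Kp^2\epsilon<1$. For small $\epsilon$, we have $p\ge2$ and $p=\Omega(1/\sqrt\epsilon)$. Let $s=\lfloor m/(2p^2)\rfloor$. The assumption $m\ge\epsilon^{-2}$ gives $s\ge\sqrt m$.

Apply Lemma 11 to the $(p-1)$-witness $\Omega_p$. This gives distributions $\mathcal D_1,\mathcal D_2$ with inputs in $\{0,1\}^{p^2}$, and a function $\chi$ orthogonal to all polynomials of degree less than $p$.

Let $\mathcal X$ be the set of binary matrices with $p^2$ rows and $s$ columns. For every entry and every bit, include the group of matrices having that bit in that entry. There are $2p^2s\le m$ groups. The hypotheses are the two constants.

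A *pattern* $\pi$ chooses a column $j_a$ and a bit $v_a$ for each row $a$. It defines $z_\pi(x)=(x_{a,j_a}\oplus v_a)_a$. Let $\mathcal D_i^\pi$ be the equal mixture of two distributions:

- the uniform distribution on $\mathcal X\times\{-1,+1\}$;
- the distribution that draws $(z,y)\sim\mathcal D_i$ and then draws $x$ uniformly subject to $z_\pi(x)=z$.

Every group has mass at least $1/4$.

Given a predictor, average it over the fibers of $z_\pi$ and apply Lemma 11(c). The uniform component contributes nothing to any difference of risks. Hence, under one of $\mathcal D_1^\pi$ and $\mathcal D_2^\pi$, some group $g$ and hypothesis $h$ satisfy
$$\mathcal E(f\mid g)\ \ge\ \mathbb E[g(\ell_f-\ell_h)]\ \ge\ \frac1{8Kp^2}\ >\ \epsilon .$$
So no predictor succeeds on both distributions.

**A fixed query rarely separates the pair.** For $q:\mathcal X\times\mathcal Y\to[-1,1]$, write $\delta_\pi(q)=\mathbb E_{\mathcal D_1^\pi}[q]-\mathbb E_{\mathcal D_2^\pi}[q]$. We claim that, for a uniformly random pattern,
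$$\mathbb E_\pi[\delta_\pi(q)^2]\le\frac1{4s^p}.\tag{3}$$

Let $\hat q(\cdot)$ denote the Fourier coefficients of the function $x\mapsto(q(x,1)-q(x,-1))/2$, which takes values in $[-1,1]$. For a set $S$ of rows, put
$$S_\pi=\{(a,j_a):a\in S\},\qquad\beta_S=\sum_z\chi(z)(-1)^{\sum_{a\in S}z_a}.$$
Lemma 11(a) gives $|\beta_S|\le1$, and $\beta_S=0$ when $|S|<p$. Averaging the Fourier expansion over each fiber gives
$$\delta_\pi(q)=\frac12\sum_S\beta_S\,(-1)^{\sum_{a\in S}v_a}\,\hat q(S_\pi).$$
Squaring and averaging over the bits $v_a$ removes the cross terms, which leaves at most $\frac14\sum_{|S|\ge p}\hat q(S_\pi)^2$. A fixed set $J$ of matrix entries occurs as some $S_\pi$ with probability at most $s^{-|J|}$. Parseval's identity now proves (3).

**Statistical queries.** Under $\mathcal D_1^\pi$, let the oracle answer exactly. Under $\mathcal D_2^\pi$, let it give the same answer whenever $|\delta_\pi(q)|\le\tau$, and the exact answer otherwise.

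Suppose that $N/\tau^2\le s^p$, and fix the learner's coins. By (3), Markov's inequality and a union bound, the two sets of answers coincide for at least $3/4$ of the patterns. For each such pattern, the learner fails on at least one of the two distributions. Its average failure probability is therefore at least $3/8>1/3$. So a successful learner has $N/\tau^2>s^p$.

**Local privacy.** Fix the public coins and one user. Let $\mu$ be the law of that user's message on some fixed example. On the example $(x,y)$, the message $o$ has a density $\psi_o(x,y)\in[1/e,e]$ with respect to $\mu$. Let $R_i^\pi$ be the law of the message under $\mathcal D_i^\pi$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives
$$\mathrm{KL}(R_1^\pi\,\|\,R_2^\pi)\le\int\frac{\delta_\pi(\psi_o)^2}{\mathbb E_{\mathcal D_2^\pi}[\psi_o]}\,d\mu(o)\le e\int\delta_\pi(\psi_o)^2\,d\mu(o).$$
By (3) applied to $\psi_o/e$, the average of the right side over $\pi$ is at most $e^3/(4s^p)$.

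Given the public coins, the messages are independent. So the divergence between the two transcripts, including the coins, averages to at most $ne^3/(4s^p)$.

No predictor succeeds on both distributions. A successful learner therefore has transcripts at total variation distance at least $1/3$ for every $\pi$. By Pinsker's inequality, their divergence is at least $2/9$. Hence $n\ge s^p/23$.

Since $s^p\ge m^{p/2}$ and $p=\Omega(1/\sqrt\epsilon)$, both lower bounds follow. $\square$
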